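\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bt}{\bar{\vartheta}}
\newcommand{\mb}{\mathit{mb}}
\newcommand{\fa}{\mathit{fa}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Calibrating Fractional Marginal Pseudo-likelihood With the Lov\'asz Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fractional marginal pseudo-likelihood replaces the marginal likelihood when comparing Gaussian graphical models that need not be decomposable. Its Bayes factors can exaggerate the evidence, and we determine by how much. A genuine Bayes factor against a true simple hypothesis exceeds $e^t$ with probability at most $e^{-t}$. For every graph $G$, we show that the largest power of the pseudo-Bayes factor having this tail exponent under all null hypotheses, for $\log n\ll t\ll n$, is the reciprocal of the Lov\'asz number of the complement of $G$. Thus the square root, suggested by counting each edge twice, is always sufficient only if $G$ is bipartite. We give a finite-sample bound with the sharp leading constant. It allows the dimension to be far larger than the sample size $n$ and makes no assumptions on the eigenvalues of the precision matrix. The Lov\'asz number can be exponentially smaller than the fractional chromatic number that results from existing techniques. We also show that the restriction $t\ll n$ cannot be dropped.
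\end{abstract}

\section{Introduction}
\subsection{Evidence in Bayesian learning of Gaussian graphical models}
Bayesian comparison of Gaussian graphical models is difficult when the graphs are not decomposable. \citet{FMPL} avoid the difficulty by multiplying the fractional marginal likelihoods \citep{CONSONNI} of the regressions of each variable on its Markov blanket, extending a score for discrete data due to \citet{MPL}. They prove that the resulting fractional marginal pseudo-likelihood selects the correct graph as the sample size grows. \citet{MOHAMMADI} use the same score as a marginal likelihood in order to sample graphs and report posterior probabilities. For such purposes the size of a Bayes factor matters, and consistency does not tell us whether that size can be trusted.

A basic requirement is the universal bound on misleading evidence \citep{ROYALL}. By Markov's inequality, a Bayes factor $B$ with a proper prior, computed against a true simple hypothesis, satisfies
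\begin{equation}\label{universal}
\Prob(B\geq e^t)\leq e^{-t}.
\end{equation}
We ask to what power the pseudo-Bayes factor must be raised to obey this bound. Since every edge occurs in two regressions, one might expect the answer to be $1/2$.

The overconfidence of pseudo-likelihoods is well known. Likelihood ratio statistics for which the information identity fails converge to weighted sums of chi-squared variables \citep{KENT}, and estimates of the weights or of the underlying matrices are used to adjust the magnitude or curvature of the likelihood \citep{TSOU,PAULI,RIBATET,STOEHR}. Recently, \citet{ARENA} demonstrated that pseudo-likelihood overstates the evidence for edges in discrete models, attributed this to double counting, and proposed a correction by simulation. These adjustments are asymptotic and depend on the unknown parameters. Among guarantees that hold for all parameters, \citet{NGUYEN} obtains valid split-sample tests with the power $1/p$, where $p$ is the number of variables. A better power follows by combining the coding method of \citet{BESAG} with the argument of \citet{JANSON}. Regressions at mutually non-adjacent nodes give independent test statistics, so H\"older's inequality yields tail bounds in terms of the fractional chromatic number $\chi_f(G)$. To our knowledge, this is the best general bound that earlier methods provide.

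We show that the correct quantity is the Lov\'asz number $\bt(G)$ of the complement of $G$. It is at most $\chi_f(G)$, is often much smaller, and can be computed by semidefinite programming. For a graph of maximum degree $d$ and a sample of size $n\gtrsim d(d+\log(np)+t)$, we prove that the pseudo-Bayes factor $\hat B$ satisfies
\begin{equation}\label{headline}
\Prob(\hat B^{1/\kappa}\geq e^t)\leq e^{-t},\qquad
\kappa=\bt(G)+O\left(d\sqrt{\frac{d+\log(np)+t}{n}}\right),
\end{equation}
whatever the precision matrix. There is no graph for which $\bt(G)$ can be replaced by a smaller number.

Section 2 recalls the score and defines the comparisons. Section 3 contains the results, and Section 4 evaluates them on examples. The detailed proofs are given in the Appendix.

\subsection{Notations and preliminaries}
Let $G=(V,E)$ be an undirected graph with $p$ nodes and maximum degree $d\geq1$. We write $\mb(j)$ for the neighbours of $j$, $p_j=|\mb(j)|$ and $\fa(j)=\mb(j)\cup\{j\}$. A symmetric matrix \emph{fits} $G$ if its diagonal entries are one and its entries at distinct non-adjacent nodes are zero. The Lov\'asz number of the complement of $G$ is
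\begin{equation}\label{theta}
\bt(G)=\max\{\lambda_{\max}(\bm M):\ \bm M\text{ is positive semidefinite and fits }G\};
\end{equation}
this is Theorem 5 of \citet{LOVASZ} written for Gram matrices. It satisfies $\omega(G)\leq\bt(G)\leq\chi_f(G)\leq d+1$, where $\omega(G)$ is the size of the largest clique \citep{KNUTH}. We use three further facts from \citet[Theorem 4.2, Lemmas 4.4 and 5.2]{GODSIL}. The value of $\bt$ on a Cartesian product is the maximum of its values on the factors. It is multiplicative under strong products. For a strongly regular graph with degree $d$ and least eigenvalue $-\sigma$, it equals $1+d/\sigma$.

The rows of the $n\times p$ data matrix $\bm X$ are independent copies of $\bm x\sim N_p(\bm 0,\bm\Omega^{-1})$, where $\bm\Omega$ is positive definite and fits $G$. The unit diagonal is no restriction, because the statistics below are invariant under rescaling of the variables.

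Let $\mathcal H$ be the space of linear forms in $\bm x$. For $f\in\mathcal H$, let $f(\bm X)\in\mathbb R^n$ be the vector of its observed values. We use the population and empirical products
$$
\ip fg=\E[fg],\qquad \ip fg_n=n^{-1}f(\bm X)^Tg(\bm X),
$$
with norms $\|\cdot\|$ and $\|\cdot\|_n$. The error in the regression of $x_j$ on its Markov blanket is
$$
v_j=(\bm\Omega\bm x)_j=x_j-\sum_{i\in\mb(j)}\beta_{ji}x_i,\qquad \beta_{ji}=-\bm\Omega_{ji}.
$$
It is standard normal and independent of $\bm x_{-j}$. Note that $\ip{v_j}{f}$ is the coefficient of $x_j$ in $f$. In particular, $\ip{v_i}{v_j}=\bm\Omega_{ij}$.

\section{Comparison of Nested Gaussian Graphical Models}
The fractional marginal pseudo-likelihood of \citet{FMPL} is
\begin{equation}\label{score}
\hat p(\bm X\mid G)=\prod_{j=1}^p\pi^{-\frac{n-1}2}\,\frac{\Gamma\left(\frac{n+p_j}2\right)}{\Gamma\left(\frac{p_j+1}2\right)}\,n^{-\frac{2p_j+1}2}\,\mathrm{RSS}_j^{-\frac{n-1}2},
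\end{equation}
where $\mathrm{RSS}_j$ is the residual sum of squares of $\bm X_j$ regressed on $\bm X_{\mb(j)}$.

Let $G_0$ be obtained by deleting $k\geq1$ edges from $G$. Denote its Markov blankets by $\mb_0(j)$ and put $k_j=|\mb(j)\setminus\mb_0(j)|$, so that $\sum_jk_j=2k$. We consider null hypotheses that prescribe the coefficients $\beta_{ji}$ on the deleted edges, and we assume throughout that the null hypothesis is true. Its score is (\ref{score}) with the blankets $\mb_0(j)$ and the responses $\bm X_j-\sum_{i\in\mb(j)\setminus\mb_0(j)}\beta_{ji}\bm X_i$. The \emph{pseudo-Bayes factor} $\hat B$ is the score of $G$ divided by the score of the null hypothesis.

We call $(G,G_0,\bm\Omega)$ a \emph{comparison}. It is \emph{structural} if $\bm\Omega$ fits $G_0$. In that case the prescribed coefficients are zero and $\hat B=\hat p(\bm X\mid G)/\hat p(\bm X\mid G_0)$.

Let $\mathcal L_j\supset\mathcal L_j^0$ be the spans of the variables in $\mb(j)$ and $\mb_0(j)$. Let $r_j\in v_j+\mathcal L_j$ and $r_j^0\in v_j+\mathcal L_j^0$ be the forms of least empirical norm. These are the fitted residuals under the two hypotheses. From (\ref{score}),
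\begin{equation}\label{logB}
\log\hat B=\frac W2-\psi,\qquad W=(n-1)\sum_{j=1}^pT_j,\qquad T_j=\log\frac{\|r_j^0\|_n^2}{\|r_j\|_n^2}.
\end{equation}
The penalty $\psi$ is a sum of $2k$ terms of the form
$$
\log\left\{n\,\frac{\Gamma((n+q-1)/2)}{\Gamma((n+q)/2)}\,\frac{\Gamma((q+1)/2)}{\Gamma(q/2)}\right\},\qquad 1\leq q\leq d.
$$
The ratio $\Gamma(s+1/2)/\Gamma(s)$ is increasing, is at most $\sqrt s$, and equals $\pi^{-1/2}$ at $s=1/2$. Hence, for $n>d$,
\begin{equation}\label{penalty}
\psi\geq k\log(n/\pi).
\end{equation}
For fixed graphs, $\psi=O(\log n)$. We write $\mu=\E W$. This number is close to $2k$ when $n\gg d$, and it does not depend on $\bm\Omega$.

\section{Calibration of Pseudo-Bayes Factors}
\subsection{The Inflation Factor}
Let $\mathcal Y_j$ be the orthogonal complement of $\mathcal L_j^0$ in $\mathcal L_j$ under the population product. The products $v_jy_j$ with $y_j\in\mathcal Y_j$ are the efficient scores for the coefficients tested at node $j$, and $\E(v_jy_j)^2=\|y_j\|^2$. We define the \emph{inflation factor} of a comparison as
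\begin{equation}\label{lambda}
\lambda=\max\Big\{\E\Big(\sum_jv_jy_j\Big)^2:\ y_j\in\mathcal Y_j,\ \sum_j\|y_j\|^2=1\Big\}\geq1.
\end{equation}
It would equal one if the regressions used independent data. Our first theorem gives its worst value. Below, $H\square K_2$ is the graph formed from two copies of $H$ by joining each node to its copy.

\begin{theorem}\label{worst}
\textnormal{(a)} Every comparison satisfies $\lambda\leq\min\{\bt(G),\,2\lambda_{\max}(\bm\Omega)\}$.

\textnormal{(b)} For every graph $G$, the supremum of $\lambda$ over all comparisons $(G,G_0,\bm\Omega)$ equals $\bt(G)$.

\textnormal{(c)} Let $H$ be connected with at least one edge, let $G=H\square K_2$, and let $G_0$ consist of the two copies of $H$. The supremum of $\lambda$ over structural comparisons of $G$ with $G_0$ equals $\bt(G)=\bt(H)$.
\end{theorem}

The upper bound holds because scores at non-adjacent nodes are uncorrelated. For the lower bounds, we make all regressors nearly equal to a single variable. The correlation matrix of the scores then approaches $\bm\Omega$, which can itself be nearly optimal in (\ref{theta}).

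Only nodes with $k_j\geq1$ occur in (\ref{lambda}), so the proof of (a) allows $G$ to be replaced by the subgraph induced on these nodes. For a single tested edge this gives $\lambda\leq2$, in agreement with double counting. Larger values arise when several edges are tested together.

\subsection{A Finite-sample Bound}
The next theorem shows that $\lambda$ controls the tail of $\hat B$ also in high dimensions.

\begin{theorem}\label{finite}
There are absolute constants $c,C>0$ with the following property. For any comparison and any $t>0$, put
$$
\delta=\sqrt{\frac{d+\log(np)+t}{n}},\qquad\kappa=\lambda+Cd\delta.
$$
If $d\delta^2\leq c$, then
\begin{align}
\Prob\big(\hat B^{1/\kappa}\geq e^t\big)&\leq e^{-t},\label{calibrated}\\
\Prob\big(W\geq\mu+2\sqrt{\kappa\mu t}+2\kappa t\big)&\leq2e^{-t}.\label{deviation}
\end{align}
\end{theorem}

Both bounds remain true when $\kappa$ is increased, so Theorem \ref{worst} gives (\ref{headline}). There is no restriction on the number $k$ of tested edges. In particular, $W$ need not be close to its fixed-dimensional limit.

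Orthogonality of the scores alone controls only a variance. To reach the tail, we integrate by parts separately in each column of $\bm X$. This is a form of Stein's method for concentration \citep{CHATTERJEE,NOURDIN}. The resulting Stein kernel is a sum over the nodes and edges of $G$, and each term depends on at most $2d$ variables. It can therefore be approximated without estimating the full covariance matrix.

To make this precise, let $\mathcal M_{ij}$ be the span of the variables in $\fa(i)\cup\fa(j)$. Let $\mathcal E(\epsilon)$ be the event that
\begin{equation}\label{good}
|\ip fg_n-\ip fg|\leq\epsilon\|f\|\|g\|\quad\text{for all edges }(i,j)\text{ and all }f,g\in\mathcal M_{ij}.
\end{equation}
The two main steps of the proof are the following lemmas, in which all implied constants are absolute.

\begin{lemma}\label{stein}
Integration by parts. If $n\geq4d+2$, there is a random variable $Z$ with $(\E Z^2)^{1/2}=O(npd^2)$ such that
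$$
\E[(W-\mu)g(W)]=\E[Zg'(W)]
$$
for every bounded function $g$ with a bounded continuous derivative.
\end{lemma}

\begin{lemma}\label{local}
Local approximation. There is an absolute $\epsilon_0>0$ such that, if $d/n\leq\epsilon\leq\epsilon_0$, the variable $Z$ constructed in Lemma \ref{stein} satisfies $Z\leq2(\lambda+O(d\epsilon))W$ on $\mathcal E(\epsilon)$.
\end{lemma}

A chi-squared variable multiplied by $\lambda$ satisfies Lemma \ref{stein} with $Z=2\lambda W$. The lemmas thus give a gamma-type tail for $W$, and the penalty (\ref{penalty}) converts it into (\ref{calibrated}).

\subsection{The Optimal Power}
The leading constant in Theorem \ref{finite} is exact for each comparison.

\begin{theorem}\label{rate}
Fix a comparison, and let $t_n/\log n\to\infty$ and $t_n/n\to0$. Then
$$
\lim_{n\to\infty}\frac1{t_n}\log\Prob\big(\hat B\geq e^{t_n}\big)=-\frac1\lambda.
$$
\end{theorem}

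This answers the question posed in the Introduction.

\begin{corollary}\label{optimal}
Fix a graph $G$, a number $a>0$ and a sequence $t_n$ as in Theorem \ref{rate}. The bound
$$
\Prob\big(\hat B^a\geq e^{t_n}\big)\leq e^{-t_n+o(t_n)}
$$
holds for every comparison $(G,G_0,\bm\Omega)$ if and only if $a\leq1/\bt(G)$. For the graphs in Theorem \ref{worst}\textnormal{(c)}, the same is true when only structural comparisons are allowed. The choice $a=1/2$ is valid for every comparison if and only if $G$ is bipartite.
\end{corollary}
\begin{proof}
By Theorem \ref{rate}, the bound holds for a given comparison exactly when $a\lambda\leq1$. Now apply Theorem \ref{worst}. A bipartite graph has $\bt(G)=2$. Any other graph contains an induced cycle of odd length $l$. If $\bm A$ is the adjacency matrix of this cycle, then $\bm I+\bm A/(2\cos(\pi/l))$ is positive semidefinite, and (\ref{theta}) gives $\bt(G)\geq1+1/\cos(\pi/l)>2$.
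\end{proof}

\subsection{Evidence of the Order of the Sample Size}
When $t$ is proportional to $n$, the fitted regressions can be far from the true ones, and the answer changes. Let $\xi(G)$ be the orthogonal rank of $G$, that is, the least dimension in which the nodes can be assigned real unit vectors that are orthogonal at adjacent nodes. It is at most the chromatic number.

\begin{theorem}\label{linear}
\textnormal{(a)} For every fixed comparison and every $L>0$,
$$
\Prob\big(\hat B^{1/\xi(G)}\geq e^{Ln}\big)\leq e^{-Ln+o(n)}.
$$

\textnormal{(b)} For every $b\geq1$ there are a graph $G$ and $L>0$ such that, in the structural comparison of $G$ with the empty graph and for all large $n$,
$$
\Prob\big(\hat B^{1/(b\bt(G))}\geq e^{Ln}\big)>e^{-Ln}.
$$
\end{theorem}

Hence no constant multiple of $\bt(G)$ is sufficient for all $t$. A positive semidefinite matrix that fits $G$ has trace $p$, and therefore rank at least $p/\bt(G)$. \citet{HAEMERS} found that indefinite matrices can have smaller rank. The regressions in (\ref{score}) are fitted separately, so they can exploit such a matrix, and part (b) is proved in this way.

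\section{Examples}
\subsection{Independence of Two Groups of Variables}
Suppose that $G_0$ is the disjoint union of two graphs, that $G$ adds all edges between them, and that $\bm\Omega$ has diagonal blocks $\bm\Omega_1,\bm\Omega_2$ and fits $G_0$. Then $\mathcal H$ splits orthogonally as $\mathcal H_1\oplus\mathcal H_2$, and all scores lie in $\mathcal H_1\otimes\mathcal H_2$. By (\ref{lambda}), $\lambda$ is the largest eigenvalue of the sum of the projections onto the spaces $v_j\mathcal Y_j$. This sum is $\bm P_1\otimes\bm I+\bm I\otimes\bm P_2$, where $\bm P_l$ is the sum of the projections onto the $v_j$ in group $l$ and has the same eigenvalues as $\bm\Omega_l$. Therefore
$$
\lambda=\lambda_{\max}(\bm\Omega_1)+\lambda_{\max}(\bm\Omega_2).
$$
The second bound in Theorem \ref{worst}(a) is thus attained, and $\lambda>2$ as soon as there is any dependence within a group. For two groups of five variables with all within-group partial correlations equal to $-1/2$, we get $\lambda=6$. The probability of misleading evidence $e^t$ is then $e^{-t/6+o(t)}$ in the range of Theorem \ref{rate}.

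In contrast, if all partial correlations are nonnegative, the Perron--Frobenius theorem gives $\lambda_{\max}(\bm\Omega)<2$. Then $\lambda<4$ for every graph.

\subsection{Families of Graphs}
Table \ref{values} compares $\bt(G)$ with the fractional chromatic number. The values for random regular graphs hold with high probability for fixed large $d$ as $p\to\infty$ \citep{BANKS,BOLLOBAS}. For these graphs the correction term in (\ref{headline}) is negligible once $n\gg d(d+\log(np)+t)$. The orthogonality graph has node set $\{\pm1\}^m$, with $m$ divisible by four, and joins orthogonal vectors \citep{FRANKL,GODSIL}.

\begin{table}[ht]
\caption{The exact worst-case inflation and the bound given by colouring.}\label{values}
\centering
\begin{tabular}{l|cc}
Graph & $\bt(G)$ & $\chi_f(G)$\\\hline
Tree or square lattice & $2$ & $2$\\
Decomposable & $\omega(G)$ & $\omega(G)$\\
Cycle of length five & $\sqrt5$ & $5/2$\\
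Random $d$-regular & $\sqrt d/2+O(1)$ & at least $d/(2\log d)$\\
Orthogonality graph & $m$ & exponential in $m$
\end{tabular}
\end{table}

Bipartite and decomposable graphs have colourings with $\bt(G)$ colours, and the orthogonality graph has $\xi(G)\leq m$ by its definition. For these three families, Theorem \ref{linear}(a) shows that the power $1/\bt(G)$ remains valid when $t$ is proportional to $n$.

\section{Discussion}
The fractional marginal pseudo-likelihood can be calibrated by a power that depends only on the graph, and the best such power is $1/\bt(G)$. For decomposable graphs the inflation is the size of the largest clique. For the non-decomposable graphs that motivated the score, cliques no longer determine it: random regular graphs have only small cliques, but their inflation is of order $\sqrt d$.

The power $1/\bt(G)$ protects against the worst case, which our construction approaches through nearly singular precision matrices. It is conservative when $\lambda$ is small, and Theorem \ref{finite} permits any better upper bound on $\lambda$. The guarantees concern a comparison chosen before seeing the data, so a search over graphs needs a further correction for multiplicity. We have not optimized the constants or the dependence on $d$ in Theorem \ref{finite}. The exact power for $t$ proportional to $n$ remains open for general graphs.

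\appendix
\numberwithin{equation}{section}
\section{Appendix: Proofs}
Nodes with $k_j=0$ have $T_j=0$ and $\mathcal Y_j=\{0\}$. They are omitted from sums involving these objects.

\subsection{The Worst Case (Theorem \ref{worst})}
\emph{Upper bounds.} Let $y_j\in\mathcal Y_j$. Since $\ip{v_j}{y_j}=0$, the formula for Gaussian fourth moments gives
\begin{equation}\label{gram}
Q_{ij}:=\E[v_iy_i\,v_jy_j]=\ip{v_i}{v_j}\ip{y_i}{y_j}+\ip{y_i}{v_j}\ip{v_i}{y_j}.
\end{equation}
If $i$ and $j$ are distinct and non-adjacent, then $\ip{v_i}{v_j}=\ip{y_i}{v_j}=0$, so $Q_{ij}=0$. When the $y_j$ have unit norm, $\bm Q$ is therefore positive semidefinite and fits the subgraph induced on the nodes with $k_j\geq1$. Extending it by an identity block gives $\lambda_{\max}(\bm Q)\leq\bt(G)$. By (\ref{lambda}), $\lambda$ is the maximum of $\lambda_{\max}(\bm Q)$ over unit vectors $y_j$, so $\lambda\leq\bt(G)$.

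For arbitrary $y_j\in\mathcal Y_j$, let $\bm Y=\sum_jv_jy_j^T$, written in an orthonormal basis of $\mathcal H$. Then
$$
\sum_{i,j}Q_{ij}=\tr\bm Y^T\bm Y+\tr\bm Y^2\leq2\tr\bm Y^T\bm Y=2\sum_{i,j}\bm\Omega_{ij}\ip{y_i}{y_j}\leq2\lambda_{\max}(\bm\Omega)\sum_j\|y_j\|^2.
$$
This proves (a).

\emph{A family of precision matrices.} Let $H$ be connected with at least one edge, and let $\eta>0$. We construct positive definite matrices $\bm\Omega_h$ fitting $H$, and signs $\sigma_i$, such that
\begin{equation}\label{family}
\lambda_{\max}(\bm\Omega_h)\geq\bt(H)-\eta,\qquad\operatorname{corr}(\sigma_ix_i,\sigma_jx_j)\to1\ \text{ for all }i,j
\end{equation}
as $h$ increases to a limit.

Let $\bm M_0$ attain the maximum in (\ref{theta}) for $H$. Let $\bm A$ and $d_H$ be the adjacency matrix and maximum degree of $H$, and put $\bm M_1=\bm I-\bm A/(d_H+1)$. This matrix is positive definite. By the Neumann series and connectedness, all entries of its inverse are positive. The cofactors of $(1-s)\bm M_0+s\bm M_1$ are thus nonzero polynomials in $s$. Taking a small $s>0$, we obtain a positive definite $\bm M$ that fits $H$, has $\lambda_{\max}(\bm M)\geq\bt(H)-\eta$, and has no zero entry in its inverse.

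Let $\bm\gamma$ be the first column of $\bm M^{-1}$. For $0\leq h<1/\gamma_1$, subtract $h$ from the $(1,1)$ entry of $\bm M$. The result $\bm N_h$ is positive definite, and
$$
\bm N_h^{-1}=\bm M^{-1}+\frac h{1-h\gamma_1}\bm\gamma\bm\gamma^T.
$$
Let $\bm\Omega_h$ be $\bm N_h$ rescaled to have unit diagonal. As $h\uparrow1/\gamma_1$, the second part of (\ref{family}) holds with $\sigma_i=\operatorname{sign}\gamma_i$. If $\bm z$ is a leading unit eigenvector of $\bm M$, then
$$
\lambda_{\max}(\bm\Omega_h)\geq\frac{\bm z^T\bm N_h\bm z}{\sum_j(\bm N_h)_{jj}z_j^2}=\frac{\lambda_{\max}(\bm M)-hz_1^2}{1-hz_1^2}\geq\lambda_{\max}(\bm M),
$$
which gives the first part.

\emph{Lower bounds.} For (b), take $G_0$ empty. Matrices fitting $G$ are block diagonal over its components, so some component $H$ has $\bt(H)=\bt(G)$. Use $\bm\Omega_h$ on $H$ and the identity elsewhere. For each $j$ in $H$, choose a neighbour $i$ and set $y_j=\sigma_ix_i/\|x_i\|\in\mathcal Y_j$. By (\ref{family}), $\|y_i-y_j\|\to0$ for all $i,j$ in $H$. Consequently,
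$$
\ip{y_i}{y_j}\to1,\qquad\ip{v_i}{y_j}=\ip{v_i}{y_j-y_i}\to0.
$$
Now (\ref{gram}) shows that $\bm Q-\bm\Omega_h\to\bm0$ on $H$. Hence $\liminf\lambda\geq\bt(G)-\eta$.

For (c), use $\bm\Omega_h$ on each of the two independent copies of $H$. If $j'$ is the copy of $j$, then $\mathcal Y_j$ is spanned by $x_{j'}$. Set $y_j=\sigma_jx_{j'}/\|x_{j'}\|$ for $j$ in the first copy. The same calculation gives $\liminf\lambda\geq\bt(H)-\eta$, and $\bt(H\square K_2)=\max\{\bt(H),2\}=\bt(H)$. In both cases $\eta$ is arbitrary. \qed

\subsection{Integration by Parts (Lemma \ref{stein})}
Define
$$
m_j=r_j^0-r_j,\qquad F_j=\frac{\|m_j\|_n^2}{\|r_j\|_n^2},\qquad u_j=m_j-F_jr_j,\qquad\nu_j=n-p_j.
$$
The form $m_j$ belongs to $\mathcal L_j$ and is empirically orthogonal to both $r_j$ and $\mathcal L_j^0$. Thus
\begin{equation}\label{pyth}
\|r_j^0\|_n^2=(1+F_j)\|r_j\|_n^2,\qquad T_j=\log(1+F_j),\qquad\|u_j\|_n^2=F_j\|r_j^0\|_n^2.
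\end{equation}
Given $\bm X_{-j}$, the vector $v_j(\bm X)$ is standard normal in $\mathbb R^n$. Its components $(v_j-r_j^0)(\bm X)$, $m_j(\bm X)$ and $r_j(\bm X)$ are its projections onto orthogonal subspaces determined by $\bm X_{-j}$, of dimensions $p_j-k_j$, $k_j$ and $\nu_j$. Let $\mathcal G_j$ collect $\bm X_{-j}$, the first component, the directions of the other two components, and $\|r_j^0\|_n$. Then $T_j$ is independent of $\mathcal G_j$, the pair $(\mathcal G_j,T_j)$ determines $\bm X$, and $e^{-T_j}\sim\mathrm{Beta}(\nu_j/2,k_j/2)$.

\emph{The Stein kernel of $T_j$.} The density of $T_j$ is $f_j(s)\propto e^{-\nu_js/2}(1-e^{-s})^{k_j/2-1}$ for $s>0$. Define $\tau_j\geq0$ by
$$
\tau_j(s)f_j(s)=\int_s^\infty(s'-\E T_j)f_j(s')\,ds'.
$$
We claim that $\tau_j(s)\leq\alpha s$, where $\alpha=2/(\nu_j-1)$. The function $\Delta(s)=(\alpha s-\tau_j(s))f_j(s)$ tends to zero at $0$ and at $\infty$, and
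$$
\frac{\Delta'(s)}{f_j(s)}=\alpha-\E T_j-\frac{\alpha s}2+\alpha\Big(\frac{k_j}2-1\Big)\frac s{e^s-1}.
$$
The derivative of $s/(e^s-1)$ lies in $[-1/2,0]$ and $k_j\geq1$, so the right side is decreasing. Thus $\Delta$ first increases and then decreases, which implies $\Delta\geq0$. Setting $a_j=\tau_j(T_j)/(2F_j)$ and using $\log(1+F)\leq\min\{F,\sqrt F\}$, we obtain
\begin{equation}\label{abound}
0\leq a_j\leq\frac{\min\{1,F_j^{-1/2}\}}{n-d-1}.
\end{equation}

\emph{Derivatives.} Let $D_j$ denote differentiation with respect to $\bm X$ when column $j$ moves with velocity $u_j(\bm X)$ and the other columns are fixed. Under this motion, $m_j(\bm X)$ has velocity $m_j(\bm X)$ and $r_j(\bm X)$ has velocity $-F_jr_j(\bm X)$. Hence $\mathcal G_j$ is constant and $D_jT_j=2F_j$. In other words, $D_j=2F_j\,\partial/\partial T_j$ at fixed $\mathcal G_j$.

For a fixed form $f$, we have $D_j\|f\|_n^2=2\ip f{v_j}\ip f{u_j}_n$. The forms $r_i^0$ and $r_i$ are minimizers over fixed affine spaces, so their own variation does not contribute to the derivatives of the minima. Therefore
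\begin{equation}\label{deriv}
D_jT_i=2\frac{\ip{r_i^0}{v_j}\ip{r_i^0}{u_j}_n}{\|r_i^0\|_n^2}-2\frac{\ip{r_i}{v_j}\ip{r_i}{u_j}_n}{\|r_i\|_n^2}.
\end{equation}
This vanishes unless $i\in\fa(j)$. We define
\begin{equation}\label{kernel}
Z=(n-1)^2\sum_j\sum_{i\in\fa(j)}a_jD_jT_i.
\end{equation}

\emph{Integrability.} For $i\in\fa(j)$, let $\bm U$ be the empirical Gram matrix of an orthonormal basis of $\mathcal M_{ij}$, and let $q\leq2d$ be its dimension. By (\ref{pyth}), $\|u_j\|_n\leq\sqrt{F_j}\,\|v_j\|_n$. Applying the Cauchy--Schwarz inequality in (\ref{deriv}) and then (\ref{abound}) gives
$$
a_j|D_jT_i|\leq\frac4{n-d-1}\sqrt{\frac{\lambda_{\max}(\bm U)}{\lambda_{\min}(\bm U)}}\leq\frac{4\sqrt{\tr\bm U\tr\bm U^{-1}}}{n-d-1}.
$$
The matrix $n\bm U$ is standard Wishart, so $\tr\bm U$ is independent of $\bm U/\tr\bm U$. It follows that
$$
\E[\tr\bm U\tr\bm U^{-1}]=\frac{\E\tr\bm U^{-1}}{\E[1/\tr\bm U]}=\frac{q(nq-2)}{n-q-1}\leq8d^2.
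$$
The sum (\ref{kernel}) has at most $p(d+1)$ terms. Hence $(\E Z^2)^{1/2}=O(npd^2)$.

\emph{The identity.} The statistic $W$ is smooth except where some $\bm X_{\fa(i)}$ has deficient rank. This exceptional set has codimension at least $n-d\geq2$, so almost every curve of constant $\mathcal G_j$ misses it. Integrate by parts along such a curve. The boundary terms vanish because $g$ is bounded and $\tau_jf_j$ tends to zero at both ends. With the integrability just proved, we get
$$
\E[(T_j-\E T_j)g(W)]=\E\Big[\tau_j(T_j)g'(W)\frac{\partial W}{\partial T_j}\Big]=\E[a_jg'(W)D_jW].
$$
Multiplying by $n-1$ and summing over $j$ proves the lemma. \qed

\subsection{Local Approximation (Lemma \ref{local})}
We work on $\mathcal E(\epsilon)$ with $\epsilon$ sufficiently small. The form $f=v_j-r_j$ belongs to $\mathcal L_j$, so $\ip{v_j}f=0$ and
$$
(1-\epsilon)\|f\|^2\leq\|f\|_n^2=\ip{v_j}f_n\leq\epsilon\|f\|.
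$$
The same argument applies to $v_j-r_j^0$. Hence
\begin{equation}\label{approx}
\|v_j-r_j\|,\ \|v_j-r_j^0\|,\ \|m_j\|=O(\epsilon),\qquad F_j,\ T_j=(1+O(\epsilon))\|m_j\|^2.
\end{equation}
In particular, $\|u_j-m_j\|=F_j\|r_j\|=O(\epsilon)\|m_j\|$.

Let $y_j$ be the population projection of $m_j$ onto $\mathcal Y_j$. The form $f=m_j-y_j$ lies in $\mathcal L_j^0$, so $\ip{m_j}f_n=0$ and $\|f\|^2=\ip{m_j}f\leq\epsilon\|m_j\|\|f\|$. Thus both $m_j$ and $u_j$ are within $O(\epsilon)\|m_j\|$ of $y_j$.

Since $r_i^0=r_i+m_i$, we have the identity
$$
r_i^0\otimes r_i^0-(1+F_i)\,r_i\otimes r_i=r_i\otimes u_i+m_i\otimes r_i^0.
$$
Together with (\ref{pyth}), it turns (\ref{deriv}) into
$$
D_jT_i=\frac2{\|r_i^0\|_n^2}\Big\{\ip{r_i}{v_j}\ip{u_i}{u_j}_n+\ip{m_i}{v_j}\ip{r_i^0}{u_j}_n\Big\}.
$$
For $i\in\fa(j)$, all these forms lie in one of the spaces in (\ref{good}). The preceding approximations therefore give
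$$
D_jT_i=2Q_{ij}+O(\epsilon)\|m_i\|\|m_j\|,
$$
where $Q_{ij}$ is given by (\ref{gram}) with the $y_j$ regarded as fixed forms.

The matrix $\bm Q$ is positive semidefinite, vanishes at distinct non-adjacent nodes, and satisfies $\bm z^T\bm Q\bm z\leq\lambda\sum_jz_j^2\|y_j\|^2$ for all $\bm z$. By the Cauchy--Schwarz inequality and (\ref{abound}),
$$
\sum_j\sum_{i\in\fa(j)}a_jQ_{ij}=\bm1^T\bm Q\bm a\leq\sqrt{(\bm1^T\bm Q\bm1)(\bm a^T\bm Q\bm a)}\leq\frac{\lambda\sum_j\|m_j\|^2}{n-d-1}.
$$
For the error terms, use $\sum_j\sum_{i\in\fa(j)}\|m_i\|\|m_j\|\leq(d+1)\sum_j\|m_j\|^2$. We conclude that
$$
Z\leq\frac{2(n-1)^2}{n-d-1}\big(\lambda+O(d\epsilon)\big)\sum_j\|m_j\|^2.
$$
The lemma follows from (\ref{approx}), $d/n\leq\epsilon$ and $\lambda\leq d+1$. \qed

\subsection{The Finite-sample Bound (Theorem \ref{finite})}
\emph{The exceptional event.} With probability at least $1-2e^{-s^2/2}$, all singular values of an $n\times q$ standard Gaussian matrix, $q\leq n$, are within $\sqrt q+s$ of $\sqrt n$ \citep[Theorem II.13]{DS}. A union bound over the edges gives
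\begin{equation}\label{bad}
\Prob(\mathcal E(\epsilon)^c)\leq pd\,e^{-s^2/2}\qquad\text{if}\quad3(\sqrt{2d}+s)/\sqrt n\leq\epsilon\leq1.
\end{equation}
Take $s=4\delta\sqrt n$ and $\epsilon=18\delta$. Choose $C$ so that Lemma \ref{local} gives $Z\leq2\kappa W$ on $\mathcal E=\mathcal E(\epsilon)$. We then choose $c$ sufficiently small. The hypothesis $d\delta^2\leq c$ ensures that the lemmas apply and that
\begin{equation}\label{sizes}
1\leq\kappa\leq3d,\qquad n\geq d^2/c,\qquad\kappa t\leq3cn,\qquad d\log n\leq cn.
\end{equation}
Since $e^{-s^2/2}=(np)^{-8}e^{-8d-8t}$, Lemma \ref{stein} and the Cauchy--Schwarz inequality give
$$
\rho:=\E\big[|Z|1_{\mathcal E^c}\big]=O(n^{-3}e^{-t}).
$$
Also, $1-e^{-T_j}\leq T_j\leq F_j$ implies $k_j/n\leq\E T_j\leq k_j/(\nu_j-2)$. Hence
\begin{equation}\label{mean}
k\leq\mu\leq2k(1+4d/n).
\end{equation}

\emph{A tail inequality.} Fix $w\geq\mu$. For $\theta\geq0$, put $g(s)=e^{\theta\min(s,w)}$ and $\phi(\theta)=\E g(W)$. By smoothing and dominated convergence, Lemma \ref{stein} applies with $g'(s)=\theta g(s)1_{s<w}$. Thus
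$$
\phi'(\theta)\leq\E[Wg(W)]=\mu\phi(\theta)+\theta\E[Zg(W)1_{W<w}]\leq\mu\phi(\theta)+2\kappa\theta\phi'(\theta)+\theta\rho e^{\theta w}.
$$
Let $\phi_0(\theta)=(1-2\kappa\theta)^{-\mu/(2\kappa)}$ and $\theta_*=(1-\mu/w)/(2\kappa)\leq1/2$. On $[0,\theta_*]$ we have $(1-2\kappa\theta)^{-1}\leq w/\mu$, so $e^{\theta w}/\phi_0(\theta)$ is increasing. On this interval,
$$
\Big(\frac\phi{\phi_0}\Big)'(\theta)\leq\frac{\theta\rho}{1-2\kappa\theta}\,\frac{e^{\theta w}}{\phi_0(\theta)}\leq\frac{\rho w}\mu\,\frac{e^{\theta_*w}}{\phi_0(\theta_*)}.
$$
Integrating and using $\Prob(W\geq w)\leq e^{-\theta_*w}\phi(\theta_*)$, we obtain
\begin{equation}\label{tail}
\Prob(W\geq w)\leq\exp\Big\{-\frac{w-\mu\log(ew/\mu)}{2\kappa}\Big\}+\frac{\rho w}\mu.
\end{equation}

\emph{Proof of (\ref{deviation}).} Take $w=\mu(1+2z+2z^2)$ with $z^2=\kappa t/\mu$. Since $\log(1+2z+2z^2)\leq2z$, the first term in (\ref{tail}) is at most $e^{-t}$. By (\ref{sizes}) and (\ref{mean}), $w/\mu=O(n)$. The second term is therefore $O(n^{-2}e^{-t})$, which is at most $e^{-t}$ when $c$ is small.

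\emph{Proof of (\ref{calibrated}).} By (\ref{logB}) and (\ref{penalty}), the event in (\ref{calibrated}) implies
$$
W\geq w:=2\kappa t+2k\log(n/\pi).
$$
By (\ref{sizes}) and (\ref{mean}), $1\leq w/\mu\leq8cn$. For small $c$,
\begin{align*}
\frac{w-\mu\log(ew/\mu)}{2\kappa}&\geq t+\frac k\kappa\big\{\log(n/\pi)-(1+4d/n)\log(8ecn)\big\}\\
&\geq t+\frac k\kappa\big\{-\log(8e\pi c)-4c\big\}\geq t+\frac1{3d}.
\end{align*}
Thus (\ref{tail}) is at most $e^{-t}\{e^{-1/(3d)}+O(n^{-2})\}$. This is at most $e^{-t}$, because $1-e^{-1/(3d)}\geq1/(6d)$ and $n\geq d^2/c$. \qed

\subsection{The Exact Rate (Theorem \ref{rate})}
Fix $\eta>0$. Theorem \ref{finite} with $t=t_n/(\lambda+\eta)$ gives $\Prob(\hat B\geq e^{t_n})\leq e^{-t_n/(\lambda+\eta)}$ for all large $n$.

For the lower bound, let the forms $y_j$ attain the maximum in (\ref{lambda}), and put $\bar s=\sum_j\ip{v_j}{y_j}_n$. This is an average of $n$ independent, identically distributed variables with mean zero, variance $\lambda$ and a finite moment generating function near zero. Let $z_n=\{2(1+\eta)t_n/n\}^{1/2}$. Since $z_n\to0$ and $nz_n^2\to\infty$, the moderate deviation theorem \citep[Theorem 3.7.1]{DZ} gives
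$$
\Prob(\bar s\geq z_n)=\exp\{-(1+o(1))nz_n^2/(2\lambda)\}=\exp\{-(1+\eta+o(1))t_n/\lambda\}.
$$
Put $\epsilon_n=z_n^{3/4}$. By (\ref{bad}), $\Prob(\mathcal E(\epsilon_n)^c)=O(\exp\{-c'nz_n^{3/2}\})$ for some $c'>0$. This is negligible compared with the last display.

On $\mathcal E(\epsilon_n)$, decompose $v_j=r_j+m_j+(v_j-r_j^0)$. The first term is empirically orthogonal to $y_j$. The third has norm $O(\epsilon_n)$ and is orthogonal to $y_j$ in the population, so its empirical product with $y_j$ is $O(\epsilon_n^2)$. By (\ref{approx}) and the Cauchy--Schwarz inequality,
$$
\bar s\leq(1+O(\epsilon_n))\Big(\sum_jT_j\Big)^{1/2}+O(\epsilon_n^2).
$$
Since $\epsilon_n^2=o(z_n)$, the event $\{\bar s\geq z_n\}\cap\mathcal E(\epsilon_n)$ implies $W/2\geq(1+\eta-o(1))t_n$. As $\psi=o(t_n)$, it implies $\log\hat B\geq t_n$ for large $n$. Letting $\eta\downarrow0$ finishes the proof. \qed

\subsection{Evidence of Order $n$ (Theorem \ref{linear})}
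\emph{Part (a).} Let $n\geq p$, and let $\bm U$ be the empirical Gram matrix of an orthonormal basis of $\mathcal H$. Write $\xi=\xi(G)$, and choose unit vectors $\bm z_j\in\mathbb R^\xi$ that are orthogonal at adjacent nodes. We use the tensor product device of \citet{LOVASZ}. Extend both products to $\mathcal H\otimes\mathbb R^\xi$, where the empirical product has matrix $\bm U\otimes\bm I$.

The vectors $v_j\otimes\bm z_j$ are orthonormal in the population product, and
$$
\ip{r_j\otimes\bm z_j}{v_i\otimes\bm z_i}=1_{i=j}.
$$
Indeed, for $i\neq j$ the first factors are orthogonal if the nodes are non-adjacent, and the second factors are orthogonal otherwise. Complete the $v_j\otimes\bm z_j$ to an orthonormal basis by vectors $f_l$. Replacing every $v_j\otimes\bm z_j$ by $r_j\otimes\bm z_j$ is a change of basis with determinant one. Hadamard's inequality gives
$$
(\det\bm U)^\xi\leq\prod_j\|r_j\|_n^2\prod_l\|f_l\|_n^2.
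$$
Using $\|r_j^0\|_n\leq\|v_j\|_n$ and $\log s\leq s-1$, we obtain
$$
\sum_jT_j\leq\sum_{j=1}^p\log\|v_j\|_n^2+\sum_l\log\|f_l\|_n^2-\xi\log\det\bm U\leq2\xi\,\mathcal I(\bm U),
$$
where $\mathcal I(\bm U)=(\tr\bm U-p-\log\det\bm U)/2$. Thus $\log\hat B\leq\xi n\mathcal I(\bm U)$ for large $n$.

By Cram\'er's theorem \citep[Corollary 6.1.6]{DZ}, $\bm U$ satisfies the large deviation principle with rate function $\mathcal I$, taken to be infinite outside the positive definite cone. The set $\{\mathcal I\geq L\}$ is closed, so its probability is at most $e^{-Ln+o(n)}$.

\emph{Part (b).} We use the example of \citet{HAEMERS}. The complement of the Schl\"afli graph is strongly regular with $27$ nodes and degree $10$. Its adjacency matrix $\bm A$ has eigenvalues $10$, $1$ and $-5$, with multiplicities $1$, $20$ and $6$. Let $G$ be the $m$th strong power of this graph, where $(9/7)^m>b$. Then $p=27^m$ and $\bt(G)=3^m$.

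The matrix $\bm R=(\bm I-\bm A)^{\otimes m}$ fits $G$ and has rank $7^m$. Each of its rows has squared length $11^m$. By strong regularity, the orthogonal projection $\bm\Pi$ onto its range has constant diagonal $(7/27)^m\leq1/2$.

Under the null hypothesis, $\bm x\sim N_p(\bm0,\bm I)$. For $0<\epsilon<1$, consider instead the law $\mathbb Q$ under which the observations are $N_p(\bm0,\bm I-(1-\epsilon)\bm\Pi)$. Under $\mathbb Q$, the variable $x_j$ has variance at least $1/2$, while $(\bm R\bm x)_j\in x_j+\mathcal L_j$ has variance $11^m\epsilon$. By the law of large numbers, $\mathbb Q$-almost surely,
$$
\liminf_{n\to\infty}\frac{\log\hat B}n\geq\frac{27^m}2\log\frac1{2\cdot11^m\epsilon}.
$$
Put $L=(7^m/2)\log(1/\epsilon)$. Since $27^m>b\,3^m7^m$, we can choose $\epsilon$ so small that the right side exceeds $b\bt(G)L$.

The Kullback--Leibler divergence of $\mathbb Q$ from the null law is $7^m(\epsilon-1-\log\epsilon)/2$ per observation, which is less than $L$. Choose $L'$ strictly between these two numbers. With $\mathbb Q$-probability tending to one, both $\log\hat B\geq b\bt(G)Ln$ and $d\mathbb Q/d\Prob\leq e^{L'n}$ hold. Therefore
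$$
\Prob\big(\log\hat B\geq b\bt(G)Ln\big)\geq(1-o(1))e^{-L'n}>e^{-Ln}
$$
for all large $n$. \qed

\end{document}
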